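# A Telescoping Proof of Wagner's Theorem on Unbiased Evaluation of Functional Integrals

Claude

*Autonomous unpublished manuscript*

Wagner's representation of the functional integral $E\exp(\int_0^T c(u,X(u))\,du)$ as the total mass of a signed measure is derived from a telescoping sum and Fubini's theorem. The assumptions are the original ones: $X$ is a Markov process, the data are measurable, and $E\exp(\int_0^T|c(u,X(u))|\,du)$ is finite. Neither the exponential series nor the symmetrization of multiple integrals is used. The unbiased estimators, their least variance, and the Markov chain attaining it are obtained with complete proofs.

## 1. INTRODUCTION

Since the work of Kac [8], solutions of parabolic equations have been expressed by functional integrals of the type

$$E\exp\left(\int_0^T c(u,X(u))\,du\right), \tag{1.1}$$

where $X$ is a Markov process. Wagner [9] showed that these can be estimated without discretization error. For measurable data, and provided that (1.1) is finite with $|c|$ in place of $c$, he represented (1.1) as the total mass of an explicit signed measure $\nu$ on finite sequences of space-time points. Every probability measure $\mu$ dominating $\nu$ then yields the unbiased estimator $d\nu/d\mu$, and the variance is least when $\mu$ is proportional to $|\nu|$. We call this result [9, Propositions 1 and 3] Wagner's theorem.

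The original proof expands the exponential in its power series and converts each term by the symmetrization formula

$$\left(\int_t^T f(u)\,du\right)^n=n!\int_{t<t_1<\cdots<t_n<T}f(t_1)\cdots f(t_n)\,dt_1\cdots dt_n. \tag{1.2}$$

This is the method of Kac's moment formula (cf. [6]). The shortest later arguments known to us concern the Poisson estimator and its generalizations (cf. [3, 5] and, in particular, [7, Lemma 1]). They also start from the power series, and they treat independently sampled times. To reach $\nu$, and hence an arbitrary $\mu$, one has to sort these times, which is again (1.2).

Another possibility is to iterate the integral equation satisfied by (1.1) as a function of the initial point. This works for bounded $c$ (cf. [4]). Wagner set it aside because the customary norm conditions on the integral operator are hard to meet for unbounded $c$ [9, Section 3].

In this paper the integral equation is used *before* the expectation is taken. Along a fixed path, the exponential is a continuous function of the initial time, so it is bounded even when $c$ is not. The equation makes the relevant sum telescope, and the remainder is at most a constant times a term of a convergent series. Thus no norm condition arises, and no multiple integral has to be evaluated.

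The individual devices are classical. The identity in our lemma is the scalar Peano–Baker series, whose convergence is usually deduced from (1.2) (cf. [1, Lemma 2 and Theorem 1]). Iteration of a Volterra equation with a remainder can be found, for example, in [2, Proposition 5.3]. Bounding partial sums by a nonnegative solution is the familiar minimality argument of potential theory. Our contribution is their combination into a proof of Wagner's theorem.

Section 2 contains the representation, Section 3 the estimators, and Section 4 the optimal Markov chain. Propositions 1–4 are numbered as in [9] and include all assertions of their counterparts there. No result of the cited papers is used in the proofs. The two arguments are compared in Section 5.

## 2. BASIC PROPERTIES

Let $T<\infty$ and $Z=[0,T]\times R^d$. For $z=(t,x)\in Z$, let $X_z(u)$, $t\le u\le T$, be a Markov process starting from $x$ at time $t$. Its transition function $P_{\rm tr}(t,x,u,A)$ is assumed measurable in $(t,x,u)$. Let $c:Z\to R$ be measurable. As is tacit in [9], we take $c(u,X_z(u))$ to be jointly measurable in $u$ and the sample point. Put

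$$I(z)=E\exp\left(\int_t^T c(u,X_z(u))\,du\right),\qquad I_a(z)=E\exp\left(\int_t^T |c(u,X_z(u))|\,du\right).$$

We use $I(z)$ only where $I_a(z)<\infty$, and we adopt the convention $0\cdot\infty=0$.

Let $Y$ be the disjoint union of the spaces $Y_n=Z^{n+1}$, $n\ge0$. With $\chi$ denoting an indicator, introduce the kernel

$$Q(z,dz')=\chi_{[t,T]}(t')\,P_{\rm tr}(t,x,t',dx')\,dt',\qquad z'=(t',x').$$

Define a positive measure $\lambda_z$ and a function $C$ on $Y$ by

$$\lambda_z|_{Y_n}=\delta_z(dz_0)\,Q(z_0,dz_1)\cdots Q(z_{n-1},dz_n),\qquad C(z_0,\ldots,z_n)=c(z_1)\cdots c(z_n), \tag{2.1}$$

with $C=1$ on $Y_0$. Since $\lambda_z(Y_n)\le T^n$, the measure $\lambda_z$ is $\sigma$-finite. Written out, $C\,d\lambda_z$ is exactly the expression defining Wagner's measure.

We begin with a single path. For a function $f$ on $[t,T]$, write

$$(V_fg)(s)=\int_s^T f(u)\,g(u)\,du.$$

**LEMMA.** *If $f$ is measurable and either nonnegative or integrable, then*

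$$\sum_{n=0}^\infty (V_f^n1)(t)=\exp\left(\int_t^T f(u)\,du\right).$$

*Proof.* If $f\ge0$ is not integrable, the term $n=1$ and the right side are both infinite. So let $f$ be integrable. The function $\varphi(s)=\exp(\int_s^T f(u)\,du)$ is absolutely continuous, with $\varphi'=-f\varphi$ a.e. and $\varphi(T)=1$. Hence $1=\varphi-V_f\varphi$. Applying $V_f^n$ and adding, we get

$$\sum_{n=0}^{N-1}V_f^n1=\varphi-V_f^N\varphi. \tag{2.2}$$

When (2.2) is written for $|f|$, the subtracted term is nonnegative. Therefore the series $\sum_n(V_{|f|}^n1)(t)$ converges, and its terms tend to zero. Returning to $f$, we conclude that

$$|(V_f^N\varphi)(t)|\le(\max\varphi)\,(V_{|f|}^N1)(t)\to0\qquad(N\to\infty).\qquad\blacksquare$$

The representation follows by averaging over paths.

**PROPOSITION 1.** *For every $z\in Z$,*

$$\int_Y|C|\,d\lambda_z=I_a(z), \tag{2.3}$$

*the value $+\infty$ being allowed. If $I_a(z)<\infty$, then*

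(i) *$d\nu_z:=C\,d\lambda_z$ defines a finite signed measure on $Y$;*

(ii) $\nu_z(Y)=I(z)$;

(iii) *its total variation satisfies $|\nu_z|(Y)=I_a(z)$.*

*Proof.* Put $f(u)=c(u,X_z(u))$. For fixed $t<t_1<\cdots<t_n<T$, the product of the transition functions in (2.1) is the distribution of $(X_z(t_1),\ldots,X_z(t_n))$. Integrating over the space variables first, we obtain from Tonelli's theorem

$$\int_{Y_n}|C|\,d\lambda_z=\int_{t<t_1<\cdots<t_n<T}E|f(t_1)\cdots f(t_n)|\,dt_1\cdots dt_n=E\,(V_{|f|}^n1)(t),$$

all members being 1 for $n=0$. Summation over $n$ and the lemma give (2.3).

Let $I_a(z)<\infty$. Then $C$ is $\lambda_z$-integrable and $d|\nu_z|=|C|\,d\lambda_z$, which proves (i) and (iii). Moreover, $f$ is a.s. integrable, and Fubini's theorem permits the same calculation without absolute values. This proves (ii). ∎

Formula (2.3) also shows that $I_a$ is measurable. Because it holds at every point, the recurrence relations for $I$ and $I_a$ can be read off directly. They are needed only in Section 4.

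**PROPOSITION 2.** *Let $I_a(z)<\infty$. Then*

(i) $I(z)=\sum_{n<k}\nu_z(Y_n)+\int_{Y_k}I(z_k)\,d\nu_z$ *for $k\ge1$;*

(ii) $I_a(z)=\sum_{n<k}|\nu_z|(Y_n)+\int_{Y_k}I_a(z_k)\,d|\nu_z|$ *for $k\ge1$;*

(iii) *$I_a(z_k)<\infty$ holds $|\nu_z|$-a.e. on $Y_n$, for $0\le k\le n$.*

*Proof.* Cut each sequence with $n\ge k$ into a head $(z_0,\ldots,z_k)$ and a tail $(z_k,\ldots,z_n)$. By (2.1), the tail is integrated with respect to $\lambda_{z_k}$, and $C$ is the product of its values on the two parts. Integration of $|C|$ over the tail gives (ii), by (2.3).

Since $I_a(z)$ is finite, the heads with $I_a(z_k)=\infty$ form a $|\nu_z|$-null set. By Tonelli's theorem, so do their extensions. This is (iii), the case $k=0$ being the hypothesis. For all other heads, the tail integral of $C$ equals $I(z_k)$, and Fubini's theorem gives (i). ∎

## 3. UNBIASED ESTIMATORS

From now on let $o=(0,0)$, assume

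$$I_a(o)<\infty, \tag{3.1}$$

and write $\nu=\nu_o$. The rest of Wagner's theorem is the standard importance-sampling calculation, which we include in full. In this section $E$ and $D$ denote mean and variance with respect to $\mu$.

**PROPOSITION 3.** *Assume (3.1). Let $\mu$ be a probability measure on $Y$ with $\nu\ll\mu$, and let $\xi=d\nu/d\mu$. Then*

(i) $E\xi=I(o)$;

(ii) $E|\xi|=I_a(o)$;

(iii) $D\xi\ge I_a(o)^2-I(o)^2$;

(iv) *equality holds in* (iii) *if and only if $\mu=|\nu|/I_a(o)$.*

*Proof.* We have $d\nu=\xi\,d\mu$ and $d|\nu|=|\xi|\,d\mu$, so Proposition 1 gives (i) and (ii). Consequently, with $+\infty$ allowed,

$$D\xi=I_a(o)^2-I(o)^2+E\big(|\xi|-I_a(o)\big)^2.$$

The last term is nonnegative. It vanishes exactly when $|\xi|=I_a(o)$ $\mu$-a.s., that is, when $|\nu|=I_a(o)\mu$. ∎

In practice $\mu$ is generated by a Markov chain starting at $o$. At a point $z$, the chain is absorbed with probability $p_0(z)$ and otherwise moves according to a transition function $P(z,dz')$. Put $M(z,dz')=(1-p_0(z))P(z,dz')$. The paths absorbed after exactly $n$ moves have the measure

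$$\mu|_{Y_n}=\delta_o(dz_0)\,M(z_0,dz_1)\cdots M(z_{n-1},dz_n)\,p_0(z_n), \tag{3.2}$$

and $\mu(Y)$ is the probability of eventual absorption.

Suppose that $\mu(Y)=1$ and $p_0>0$. Suppose also that a measurable function $\alpha$ satisfies $c(z')Q(z,dz')=\alpha(z,z')M(z,dz')$, the positive and negative parts agreeing separately. With $W_0=1$ and $W_k=\alpha(z_0,z_1)\cdots\alpha(z_{k-1},z_k)$, the two von Neumann–Ulam estimators of [9] are

$$\xi_1=W_n/p_0(z_n),\qquad \xi_2=W_0+\cdots+W_n\qquad\text{on }Y_n.$$

Comparison of (2.1) with (3.2) shows that $\xi_1=d\nu/d\mu$. The term $W_k$, taken as zero on paths with fewer than $k$ moves, has mean $\nu(Y_k)$ and absolute mean $|\nu|(Y_k)$. These absolute means are summable, so $E\xi_2=\nu(Y)$. Thus both estimators are unbiased.

## 4. VARIANCE REDUCTION

The measure in Proposition 3(iv) is itself of the form (3.2). Wagner's choice of parameters is a Doob transform by the function $I_a$.

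**PROPOSITION 4.** *Assume (3.1). On $S=\{z:I_a(z)<\infty\}$ put*

$$p_0(z)=\frac1{I_a(z)},\qquad P(z,dz')=\frac{I_a(z')\,|c(z')|\,Q(z,dz')}{I_a(z)-1}.$$

*Where $I_a(z)=1$, absorption is certain, and we set $P(z,\cdot)=\delta_z$. These parameters define a Markov chain on $S$. Started at $o$, it is a.s. absorbed and generates the measure $|\nu|/I_a(o)$.*

*Proof.* For $z\in S$, Proposition 2(ii) with $k=1$ reads

$$\int_Z I_a(z')\,|c(z')|\,Q(z,dz')=I_a(z)-1<\infty.$$

Hence $|c(z')|Q(z,dz')$ is concentrated on $S$, the measure $P(z,\cdot)$ is a probability on $S$, and

$$M(z,dz')=\frac{I_a(z')}{I_a(z)}\,|c(z')|\,Q(z,dz'),$$

both sides being zero if $I_a(z)=1$. In (3.2), the quotients and the factor $p_0(z_n)$ multiply to $1/I_a(o)$. Thus $\mu=|\nu|/I_a(o)$. By Proposition 1(iii), $\mu(Y)=1$, so absorption occurs a.s. ∎

## 5. CONCLUDING REMARKS

Apart from the elementary calculation in Proposition 3, the proof of Wagner's theorem consists of the identity (2.2) and a change in the order of integration. The lemma cannot be bypassed: for integrable $f$, it is the special case of Proposition 1 in which $c$ does not depend on $x$.

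Wagner's proof of Proposition 1 is already short, and the saving there is in ingredients rather than in lines. The power series and the family of identities (1.2) are both replaced by the single relation $1=\varphi-V_f\varphi$, which is the fundamental theorem of calculus. This relation supplies the convergence of the series as well as its sum.

Formula (1.2) is not concealed in the argument. Let $f$ be an integrable matrix-valued function, for which (1.2) is in general false, and let $\varphi$ be a continuous solution of $\varphi=1+V_f\varphi$, with 1 the identity matrix. Then (2.2) still holds, and its remainder is bounded in operator norm by $(\max\|\varphi\|)(V_{\|f\|}^N1)(t)$. So the same proof sums the series to $\varphi(t)$.

A further saving comes from proving (2.3) without a finiteness assumption. The tail integrals in Proposition 2 can then be identified before they are known to be finite, and the proof of that proposition reduces to cutting a sequence in two.
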